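# A Short Proof of the Condition Number Bound for the Gradient-Enhanced Gaussian Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Gaussian processes that use gradients often have severely ill-conditioned covariance matrices. For the isotropic Gaussian kernel, Marchildon and Zingg showed that spreading the data points apart and adding a small nugget keeps the condition number below a chosen threshold, unless the matrix is diagonally dominant. Their derivation takes about forty lemmas and propositions. This paper gives a short and elementary proof of the full result. For small values of the hyperparameter, one application of the Cauchy–Schwarz inequality bounds the largest eigenvalue by the number of data points. The remaining values need one row-sum estimate and one scalar inequality. The proof also shows that the nugget of the gradient-free case always suffices, both for the rescaling method and for the later preconditioning method of the same authors.

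**Keywords** Gaussian process · Covariance matrix · Condition number · Nugget

**Mathematics Subject Classification (2020)** 15A12 · 60G15

## 1 Introduction

Gaussian processes (GPs) are a standard tool for building surrogates of expensive functions [11]. When gradients are available, including them in the covariance matrix improves the surrogate, but it can also make the matrix far more ill-conditioned [4]. Without gradients, the condition number can be controlled by adding a small nugget to the diagonal [9]. With gradients, early remedies discarded some of the evaluations [1,5] or prevented the data points from approaching one another [10].

Marchildon and Zingg [6] obtained a guarantee that keeps all of the data. They rescale the $n_x$ points until their minimum distance reaches an explicit value, which is at most $2\sqrt d$ in dimension $d$, and then add an explicit nugget. For the Gaussian kernel with a single hyperparameter $\theta$, the condition number then stays below a given threshold $\kappa_{\max}$ whenever a certain test for diagonal dominance fails. Their proof applies Gershgorin's circle theorem for every $\theta>0$, so two row-sum bounds must be maximized over both distance and $\theta$ and then compared. This involves the solution of a cubic, numerical root searches, and a graphical comparison for $d\le100$.

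The closest later work is [7], which quotes this theorem and refers to [6] for its proof. It also introduces a diagonal preconditioner, for which Gershgorin's theorem gives a nugget of order $n_x\sqrt d/\kappa_{\max}$. That method is used in [8].

The aim here is to prove the theorem of [6] without this analysis of critical points. The key step is to group the matrix by data point. The diagonal blocks are then diagonal matrices, and the Cauchy–Schwarz inequality settles the range $\theta\le\frac12$ wherever the points lie. For $\theta>\frac12$ the row-sum bound is monotone at the relevant distances, so it needs no maximization.

The inequality used for $\theta\le\frac12$ is a case of a known fact about positive semidefinite block matrices, Hayashi's pinching inequality [3,12]. The reduction to the largest eigenvalue, the split at $\theta=\frac12$, and the form of the row-sum bound come from [6], and normalization by the diagonal appears in [7]. No result of these papers is assumed.

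Sections 2 and 3 fix the notation and define the matrix. Section 4 treats $\theta\le\frac12$, Section 5 gives two estimates for $\theta\ge\frac12$, and Section 6 states and proves the theorem. Section 7 recovers the parameter choices of [6] and records two further consequences.

## 2 Notation

The data points are $\boldsymbol x_1,\dots,\boldsymbol x_{n_x}\in\mathbb R^d$, with $d\ge1$ and $n_x\ge2$, and $v_{\min}$ is the least Euclidean distance between two of them. For symmetric matrices, $\mathsf A\preceq\mathsf B$ means that $\mathsf B-\mathsf A$ is positive semidefinite. The condition number of a positive definite matrix is $\kappa=\lambda_{\max}/\lambda_{\min}$, and the threshold $\kappa_{\max}>1$ is arbitrary. The *radius* of a row is the sum of the absolute values of its off-diagonal entries. A matrix is *strictly diagonally dominant* if every diagonal entry exceeds the radius of its row.

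## 3 Gaussian kernel and gradient-enhanced covariance matrix

For hyperparameters $\theta_1,\dots,\theta_d>0$, the Gaussian kernel is

$$k(\boldsymbol x,\boldsymbol y)=e^{-\sum_{i=1}^d\theta_i(x^{(i)}-y^{(i)})^2}=\mathbb E\,e^{\mathrm i\,\boldsymbol\omega^T(\boldsymbol x-\boldsymbol y)},\tag{1}$$

where $\boldsymbol\omega$ has independent normal entries with mean zero and variances $2\theta_i$. The gradient-enhanced covariance matrix $\mathsf K_\nabla$ consists of $n_x\times n_x$ blocks of order $d+1$, and its $(j,m)$ block is

$$\begin{bmatrix}k&\nabla_y^Tk\\ \nabla_xk&\nabla_x\nabla_y^Tk\end{bmatrix}(\boldsymbol x_j,\boldsymbol x_m).$$

This differs from the matrix in [6] by a simultaneous permutation of rows and columns, which affects neither the eigenvalues nor diagonal dominance. Every diagonal block equals $\operatorname{diag}(1,2\theta_1,\dots,2\theta_d)$. The diagonal part of $\mathsf K_\nabla$ is denoted by $\mathsf D$.

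## 4 The nugget and the case $\theta\le\frac12$

The usual nugget for a gradient-free GP is

$$\eta_{\mathsf K}=\frac{n_x}{\kappa_{\max}-1}.$$

If $\mathsf A$ is positive semidefinite with $\lambda_{\max}(\mathsf A)\le n_x$, then for every $\eta\ge\eta_{\mathsf K}$,

$$\kappa(\mathsf A+\eta\mathsf I)\le\frac{n_x+\eta}{\eta}\le\kappa_{\max}.\tag{2}$$

It is therefore enough to show that $\lambda_{\max}(\mathsf K_\nabla)\le n_x$. The first lemma does so for small hyperparameters.

**Lemma 1** *For any data points and hyperparameters, $0\preceq\mathsf K_\nabla\preceq n_x\mathsf D$. In particular, $\lambda_{\max}(\mathsf K_\nabla)\le n_x$ if every $\theta_i\le\frac12$.*

*Proof* Let $\boldsymbol c$ have blocks $(a_j,\boldsymbol b_j)\in\mathbb R\times\mathbb R^d$. Differentiating Eq. (1) under the expectation and applying the Cauchy–Schwarz inequality to the sum gives

$$\boldsymbol c^T\mathsf K_\nabla\boldsymbol c=\mathbb E\,\Big|\sum_{j=1}^{n_x}(a_j+\mathrm i\,\boldsymbol\omega^T\boldsymbol b_j)\,e^{\mathrm i\,\boldsymbol\omega^T\boldsymbol x_j}\Big|^2\le n_x\sum_{j=1}^{n_x}\Big(a_j^2+\mathbb E(\boldsymbol\omega^T\boldsymbol b_j)^2\Big)=n_x\,\boldsymbol c^T\mathsf D\boldsymbol c.$$

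The first equality also shows that the form is nonnegative. Finally, $\mathsf D\preceq\mathsf I$ when every $\theta_i\le\frac12$. ∎

## 5 Relations for the case $\theta\ge\frac12$

As in [6], we now take $\boldsymbol\theta=\theta\mathbf 1$. Set $t=2\theta$ and

$$\phi(t,v)=v\big(1+t\sqrt d\,v\big)e^{-tv^2/2}=2\Big(\frac1{tv}+\sqrt d\Big)we^{-w},\qquad w=\frac{tv^2}2.\tag{3}$$

For $t\ge1$ and $v\ge\sqrt2$ we have $w\ge1$, where $we^{-w}$ is decreasing. The last expression thus shows that **$\phi$ is strictly decreasing in each variable** on this region. The next lemma bounds all of the rows in terms of the single number

$$\varepsilon=(n_x-1)\,\phi(t,v_{\min}).$$

**Lemma 2** *If $t\ge1$ and $v_{\min}\ge\sqrt2$, the radius of each row of $\mathsf K_\nabla$ is at most $\varepsilon$ times its diagonal entry.*

*Proof* The diagonal blocks of $\mathsf D^{-1}\mathsf K_\nabla$ are identity matrices. For $j\ne m$, with $\boldsymbol r=\boldsymbol x_j-\boldsymbol x_m$ and $v=\|\boldsymbol r\|_2$, its $(j,m)$ block is

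$$e^{-tv^2/2}\begin{bmatrix}1&t\boldsymbol r^T\\-\boldsymbol r&\mathsf I-t\boldsymbol r\boldsymbol r^T\end{bmatrix}.\tag{4}$$

The eigenvalues of $\mathsf I-t\boldsymbol r\boldsymbol r^T$ lie in $\{1,1-tv^2\}$. Its spectral norm, and hence the Euclidean norm of each of its rows, is therefore at most $tv^2$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ on $\mathbb R^d$, the absolute sum of the first row in the brackets is at most $1+t\sqrt d\,v$, and that of any other row is at most $v+t\sqrt d\,v^2$. As $v\ge1$, every row of the block has absolute sum at most $\phi(t,v)\le\phi(t,v_{\min})$. Summing over the $n_x-1$ values of $m$ gives the claim. ∎

The following scalar inequality replaces the estimates in Section 13 of [6].

**Lemma 3** *If $t>0$ and $v\ge2\sqrt d$, then $\phi(t,v)<t^{-2}$.*

*Proof* From $v\ge2\sqrt d\ge2$ we get $t\sqrt d\,v\le w$ and $t^2v\le t^2v^4/8=w^2/2$. Since $w^pe^{-w}\le(p/e)^p$ for $p>0$,

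$$t^2\phi(t,v)\le\frac12(w^2+w^3)e^{-w}\le\frac12\Big(\frac4{e^2}+\frac{27}{e^3}\Big)<\frac12\Big(\frac47+\frac{27}{20}\Big)<1.\qquad∎$$

## 6 Bounding $\kappa(\mathsf K_\nabla+\eta\mathsf I)$

Two quantities from [6] enter the statement. The first is the distance $v_{\rm req}>\sqrt2$ defined by

$$(n_x-1)\,\phi(1,v_{\rm req})=1.\tag{5}$$

It exists and is unique because, on $[\sqrt2,\infty)$, the function $\phi(1,\cdot)$ decreases from at least $(2+\sqrt2)/e>1$ to zero.

The second is the test for diagonal dominance, $\ell_{\lambda_{\min}}=\min(1-u_{r_a},\,t-u_{r_b})$, where

$$u_{r_a}=(n_x-1)\max_{v\ge v_{\min}}\frac{\phi(t,v)}{v},\qquad u_{r_b}=(n_x-1)\max_{v\ge v_{\min}}t\,\phi(t,v).$$

In [6] each function is evaluated at the larger of $v_{\min}$ and its unconstrained maximizer. The definitions agree because both functions are log-concave in $v$. For $t\ge1$ and $v_{\min}\ge\sqrt2$, both maxima occur at $v_{\min}$ by monotonicity, so

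$$\ell_{\lambda_{\min}}=\min\big(1-\varepsilon/v_{\min},\ t(1-\varepsilon)\big).\tag{6}$$

The theorem below contains the guarantees of Sections 8, 9, and 10.1 of [6], which use conditions (a) and (b). It also contains their restatement in [7], which uses condition (c).

**Theorem 1** *Let $\boldsymbol\theta=\theta\mathbf 1$ with $\theta>0$, and let $v_{\min}\ge\min(2\sqrt d,v_{\rm req})$. Suppose that at least one of the following holds:*

*(a) $\theta\le\frac12$;*

*(b) $\ell_{\lambda_{\min}}\le0$;*

*(c) $\mathsf K_\nabla$ is not strictly diagonally dominant.*

*Then $\lambda_{\max}(\mathsf K_\nabla)\le n_x$, and*

$$\kappa(\mathsf K_\nabla+\eta\mathsf I)\le\kappa_{\max}\qquad\text{for every }\eta\ge\frac{n_x}{\kappa_{\max}-1}.$$

*Moreover, if $v_{\min}\ge v_{\rm req}$, then (b) and (c) both fail for every $\theta>\frac12$.*

*Proof* By Eq. (2), the condition number bound follows from the eigenvalue bound. Lemma 1 covers $t\le1$, so let $t>1$. Since $v_{\min}>\sqrt2$, Eq. (6) and Lemma 2 show that each of (b) and (c) forces $\varepsilon\ge1$.

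If $v_{\min}\ge v_{\rm req}$, monotonicity gives $\varepsilon<(n_x-1)\phi(1,v_{\rm req})=1$. Thus (b) and (c) fail, which proves the last assertion.

Otherwise $v_{\min}\ge2\sqrt d$, and Lemma 3 gives $1\le\varepsilon<(n_x-1)/t^2$. Hence $1<t<n_x-1$. The diagonal entries of $\mathsf K_\nabla$ are at most $t$, so Gershgorin's theorem and Lemma 2 give

$$\lambda_{\max}(\mathsf K_\nabla)\le t(1+\varepsilon)\le t+\frac{n_x-1}t=n_x-\frac{(t-1)(n_x-1-t)}t\le n_x.\tag{7}$$

This completes the proof. ∎

*Remark 1* The proof uses $\ell_{\lambda_{\min}}$ only as an explicit formula. This matters because the derivation of $u_{r_b}$ in Proposition 3 of [6] omits the identity term in Eq. (4), and that bound can fail for nearby points. For example, take $d=1$, $n_x=2$, $\theta=4$, and $v_{\min}\to0$. The radius of a gradient row tends to $8$, whereas $u_{r_b}\le\sqrt{8/e}+16/e<7.7$. Lemma 2 includes the missing term, so the guarantee of [6] is unaffected.

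## 7 Results and discussion

### 7.1 Recovering the values of $v_{\min}$ and $\eta_{\mathsf K_\nabla}$

Distinct data points can be given any prescribed minimum distance by multiplying them by a scalar. For a prescribed distance $v\le2\sqrt d$, the nugget in Eq. (65) of [6] is

$$\eta_{\mathsf K_\nabla}=\frac{1+(n_x-1)\,e^{y-1}/y}{\kappa_{\max}-1},\qquad y=\frac v{2\sqrt d}.$$

Since $e^{y-1}\ge y$, we have $\eta_{\mathsf K_\nabla}\ge\eta_{\mathsf K}$, so Theorem 1 applies to this nugget. It permits a strictly smaller one whenever $v<2\sqrt d$.

To avoid solving Eq. (5), a closed-form distance is also given in [6]. The next proposition shows that Theorem 1 covers it.

**Proposition 1** *With $q=(n_x-1)(\frac12+\sqrt d)$,*

$$\tilde v_{\rm req}:=\frac{2+\sqrt{4+2e^2\ln q}}e>v_{\rm req}.$$

*Proof* See Section 9.1.

*Remark 2* The three senses in which the parameters of [6] are minimal can be checked directly.

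1. As $\theta\to0$, $\mathsf K_\nabla$ tends to an all-ones matrix of order $n_x$ padded with zeros. The condition number then tends to $1+n_x/\eta$, so no nugget below $\eta_{\mathsf K}$ works.
2. If $v_{\min}<v_{\rm req}$, then $(n_x-1)\phi(t,\max(v_{\min},\sqrt2))>1$ at $t=1$, and by continuity at some $t>1$. There $u_{r_b}>t$, so $v_{\rm req}$ is the least distance giving $\ell_{\lambda_{\min}}>0$ for all $\theta>\frac12$.
3. At $t=0$ the function $\phi(t,v)/v$ has value $1$ and $t$-derivative $v(\sqrt d-v/2)$. The estimate $1+u_{r_a}$ therefore exceeds $n_x$ for small $\theta$ unless $v_{\min}\ge2\sqrt d$. This restricts the estimate only, as Lemma 1 shows.

### 7.2 Consequence for the preconditioning method

The method of [7] adds the nugget to $\mathsf D^{-1/2}\mathsf K_\nabla\mathsf D^{-1/2}$. By Lemma 1 the eigenvalues of this matrix lie in $[0,n_x]$, so Eq. (2) removes the factor of order $\sqrt d$ from the nugget derived there.

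**Corollary 1** *For any data points and any $\theta_1,\dots,\theta_d>0$,*

$$\kappa\big(\mathsf D^{-1/2}\mathsf K_\nabla\mathsf D^{-1/2}+\eta_{\mathsf K}\mathsf I\big)\le\kappa_{\max}.$$

Equality holds when all of the points coincide, since every block is then the identity.

### 7.3 A distance that is independent of $d$ and $n_x$

The factor $\sqrt d$ in Lemma 2 comes from comparing two norms. Measuring the blocks in Eq. (4) directly, as in the block Gershgorin theorem [2], removes it. Conditions (a)–(c) can then be replaced by an explicit and nearly optimal range of $\theta$. This extension is not needed for Theorem 1.

**Proposition 2** *Let $\boldsymbol\theta=\theta\mathbf 1$ and $v_{\min}\ge2$. Then $\kappa(\mathsf K_\nabla+\eta_{\mathsf K}\mathsf I)\le\kappa_{\max}$ whenever $0<2\theta\le\kappa_{\max}$. For $2\theta>\kappa_{\max}+n_x$, this inequality fails for every set of data points.*

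*Proof* See Section 9.2.

## 8 Conclusions

The condition number guarantee of [6] follows from three short lemmas. Grouping the matrix by data point gives $\mathsf K_\nabla\preceq n_x\mathsf D$, which covers $\theta\le\frac12$. For larger $\theta$, a single monotone function controls both diagonal dominance and the largest eigenvalue. The nugget obtained in this way is the smallest possible and does not depend on the dimension.

As in [6], the theorem concerns equal hyperparameters. The iteration used there to make them equal is supported by numerical experiments and has not been analyzed here. Lemma 1 and Corollary 1 hold for unequal hyperparameters as well.

## 9 Proofs for Section 7

### 9.1 Proof of Proposition 1

Write $v=\tilde v_{\rm req}$. Its definition gives $v^2/2=2v/e+\ln q$, and $q>1$ gives $v>4/e>\sqrt2$. The inequality $e^{y/e}\ge y$ is strict unless $y=e$. Applying it with $y=2v$ and with $y=v$ yields

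$$e^{v^2/2}=(n_x-1)\Big(\tfrac12e^{2v/e}+\sqrt d\,\big(e^{v/e}\big)^2\Big)>(n_x-1)\big(v+\sqrt d\,v^2\big).$$

Thus $(n_x-1)\phi(1,v)<1$, and $v>v_{\rm req}$ by monotonicity. ∎

### 9.2 Proof of Proposition 2

By Lemma 1 and Eq. (2), we may assume for the first claim that $1<t\le\kappa_{\max}$. Give a vector with blocks $(a_j,\boldsymbol b_j)$ the norm $\max_j\max(|a_j|,\|\boldsymbol b_j\|_2)$. If $|a|\le1$ and $\|\boldsymbol b\|_2\le1$, the block in Eq. (4) maps $(a,\boldsymbol b)$ to a pair whose two parts have norms at most

$$(1+tv)e^{-tv^2/2}\qquad\text{and}\qquad(v+tv^2)e^{-tv^2/2}.$$

Since $v\ge2$, both are below $t^{-2}$ by the case $d=1$ of Lemma 3.

The operator norm of $\mathsf D^{-1}\mathsf K_\nabla-\mathsf I$, and hence its spectral radius, is therefore at most $\delta=(n_x-1)/t^2$. This matrix is similar to the symmetric matrix $\mathsf D^{-1/2}\mathsf K_\nabla\mathsf D^{-1/2}-\mathsf I$, so

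$$(1-\delta)\mathsf D\preceq\mathsf K_\nabla\preceq(1+\delta)\mathsf D.$$

If $t\le n_x-1$, then $\lambda_{\max}\le t+(n_x-1)/t\le n_x$ as in Eq. (7), and Eq. (2) applies. If $t>n_x-1$, then $\delta<t\delta<1$ and $\lambda_{\min}\ge1-\delta>0$. It follows that

$$\lambda_{\max}-\kappa_{\max}\lambda_{\min}\le t(1+\delta)-t(1-\delta)<2\le n_x=(\kappa_{\max}-1)\eta_{\mathsf K},$$

which rearranges to $\lambda_{\max}+\eta_{\mathsf K}\le\kappa_{\max}(\lambda_{\min}+\eta_{\mathsf K})$.

For the second claim, both $1$ and $t$ are diagonal entries of $\mathsf K_\nabla$. Hence $\kappa(\mathsf K_\nabla+\eta_{\mathsf K}\mathsf I)\ge(t+\eta_{\mathsf K})/(1+\eta_{\mathsf K})$, which exceeds $\kappa_{\max}$ when $t>\kappa_{\max}+n_x$. ∎
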